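# A HYBRID STEEPEST DESCENT ALGORITHM FOR VARIATIONAL INEQUALITIES OVER THE MINIMAL DISPLACEMENT SET OF A NONEXPANSIVE MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping on a real Hilbert space, possibly without fixed points, and let $M$ be the set of minimizers of $\|x-Tx\|$. For a boundedly Lipschitz continuous and strongly monotone operator $F$, we give a hybrid steepest descent algorithm that converges strongly to the solution of $\mathrm{VI}(M,F)$ if $M\neq\emptyset$, and is unbounded otherwise. It needs neither the minimal displacement vector $v$ nor any constant of $F$. The norm of the residual may be replaced by a smooth strongly convex loss with known constants and proximal mapping. If $M\ne\emptyset$, the residuals tend to $v$ at the rate $O(1/n)$, up to an arbitrarily slowly growing factor. We also determine, up to absolute constants, the deterministic complexity of minimizing $\|x-Tx\|^2$ in infinite dimensions. For inconsistent problems, the best worst-case error after $n$ evaluations has order $1/n$ if the output must stay in a fixed large ball. The order $1/n^2$ is attainable, but only with outputs of norm proportional to $n$.

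**Keywords.** Variational inequality; Hybrid steepest descent algorithm; Minimal displacement vector; Normal problem; Oracle complexity.

**AMS Subject Classification:** 47J20, 47H09, 47J25, 90C60.

## 1. Introduction

Throughout, $\mathscr H$ is a real Hilbert space. Given a closed convex set $C\subset\mathscr H$ and an operator $F:\mathscr H\to\mathscr H$, the problem $\mathrm{VI}(C,F)$ asks for $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$
When $C$ is the fixed point set $Fix(T)$ of a nonexpansive mapping $T$ and $F$ is Lipschitz continuous and strongly monotone, the hybrid steepest descent method [1, 2] solves (1.1) from values of $T$ and $F$. He and Xu [3] allowed $F$ to be boundedly Lipschitz continuous. He, Liu and Qin [4] then dispensed with the constants of $F$, by comparing the iterates with the auxiliary orbit $\{T^nx_0\}$.

These results still require one piece of prior knowledge, namely that $Fix(T)\ne\emptyset$. For a splitting operator, this means that the underlying problem is solvable. Inconsistent convex constraints can sometimes be handled by designing another mapping that does have fixed points [2], but that uses the structure of the constraints. For a general $T$, the natural substitute for $Fix(T)$ is the set of least squares solutions
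$$M=\operatorname*{argmin}_{x\in\mathscr H}\|x-Tx\|=\{x\mid x-Tx=v\}.$$
Here $v$ is the *minimal displacement vector*, the element of least norm in the closure of the range of $I-T$. The function being minimized is in general nonconvex, and $v$ is unknown. For the Douglas–Rachford operator, $M$ describes the solutions of the *normal problem* of Bauschke, Hare and Moursi [5].

Much more is known about finding $v$ than about finding a point of $M$. Pazy [6] proved that $(x-T^nx)/n\to v$, and the error is $O(1/n)$ if $M\ne\emptyset$ [7, 8]. Park and Ryu [8] showed that this order is optimal. They also showed that the residuals of Halpern's iteration attain it up to a logarithmic factor, but those iterates are unbounded when $v\ne0$. Convergence to a point of $M$ is known for certain affine mappings [9, 10]; Moursi [10] replaces $v$ by an estimate from a longer orbit. Weak convergence of the Douglas–Rachford shadow sequence is known for convex feasibility problems and for classes of convex minimization problems [11, 12]. To our knowledge, no earlier method converges to a point of $M$, even weakly, for every nonexpansive $T$ with $M\neq\emptyset$.

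This paper solves $\mathrm{VI}(M,F)$ in that generality and determines what inconsistency costs.

1. For boundedly Lipschitz continuous and strongly monotone $F$, our algorithm converges strongly to the solution if $M\ne\emptyset$ and is unbounded otherwise (Theorem 3.3). In particular, it solves the normal problem for any two maximally monotone operators whenever that problem has a solution (Corollary 3.6).
2. The residual may instead be selected by any Lipschitz continuous and strongly monotone operator $G$ whose constants and resolvents are known. For $G=\nabla\varphi$, the algorithm finds a global minimizer of $\varphi(x-Tx)$ if there is one. This rests on an extension of Pazy's theorem (Lemma 3.2). For related flows that minimize a convex function of a gradient, see [13].
3. If $M\ne\emptyset$, the residual error and the ergodic gap are $O(1/n)$ when a lower bound for the strong monotonicity coefficient is known. Otherwise an arbitrarily slowly growing factor is lost (Theorem 3.4). In [4], the ergodic bound is $O(n^{-(1-\alpha)})$, $\frac12<\alpha<1$, for consistent problems.
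4. For deterministic methods in infinite dimensions, we prove matching bounds for the least squares problem in terms of the number of evaluations, the size of the evaluation points and the size of the output (Theorem 3.8).

The auxiliary orbit of [4] gets a new task here. It is restarted from the current iterate, and its average step is added to the main iteration to cancel the drift. By Theorem 3.8, evaluation points that move away at a linear rate, as this orbit does, are necessary for the optimal worst-case rate.

Section 2 collects the tools. Section 3 contains the algorithm, its analysis and the complexity bounds.

## 2. Preliminaries

**Definition 2.1.** A mapping $T:\mathscr H\to\mathscr H$ is *nonexpansive* if it is $1$-Lipschitz. An operator $F:\mathscr H\to\mathscr H$ is *boundedly Lipschitz continuous* if it is Lipschitz on each bounded set. It is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

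We write $A=I-T$. The inequality $\|Tx-Ty\|\le\|x-y\|$ is equivalent to
$$\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle. \tag{2.1}$$
If $F$ is $\eta$-strongly monotone and $L$-Lipschitz on a ball and $0<\lambda\le\eta/L^2$, then expanding the square gives, on that ball,
$$\|(I-\lambda F)x-(I-\lambda F)y\|\le(1-\eta\lambda/2)\|x-y\|. \tag{2.2}$$

**Lemma 2.2.** *Let $T:\mathscr H\to\mathscr H$ be nonexpansive.*

(i) [6] *The set $D=\overline{A(\mathscr H)}$ is convex.*

(ii) [14] *The set $Fix(T)$ is closed and convex. If $x_n-Tx_n\to0$, then every weak cluster point of $\{x_n\}$ lies in $Fix(T)$.*

**Lemma 2.3.** [3] *If $C$ is nonempty, closed and convex, and $F$ is boundedly Lipschitz continuous and strongly monotone, then $\mathrm{VI}(C,F)$ has exactly one solution.*

**Lemma 2.4.** (Kirszbraun's theorem, see [14]) *A nonexpansive mapping from a subset of $\mathscr H$ into $\mathscr H$ has a nonexpansive extension to $\mathscr H$.*

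**Definition 2.5.** Let $G:\mathscr H\to\mathscr H$ be $L_G$-Lipschitz and $\gamma$-strongly monotone. From now on, $v$ denotes the solution of $\mathrm{VI}(D,G)$, so that
$$\langle Gv,Ax-v\rangle\ge0,\quad\forall x\in\mathscr H, \tag{2.3}$$
and $M=\{x\mid Ax=v\}=Fix(T+v)$.

**Remark 2.6.** The set $M$ is closed and convex. If $G=\nabla\varphi$, it is the set of global minimizers of $\varphi(x-Tx)$. If $G0=0$ and $Fix(T)\ne\emptyset$, then $M=Fix(T)$. The choice $G=I$ gives the objects of Section 1. In that case we have the known property [9]
$$c\in M,\ t\ge0\quad\Longrightarrow\quad c-tv\in M. \tag{2.4}$$
Indeed, $g=A(c-tv)-v$ satisfies $\|g\|^2\le-2t\langle g,v\rangle\le0$ by (2.1) and (2.3).

**Lemma 2.7.** *Let $t_k,b_k\ge0$ and $t_{k+1}\le t_k/4+b_k$ for large $k$. If $b_k\to0$, then $t_k\to0$. If $b_k=O(\mu_k)$, where $\mu_{k+1}\ge\mu_k/2>0$, then $t_k=O(\mu_k)$.*

*Proof.* In the first case $\{t_k\}$ is bounded and $\limsup t_k\le\frac14\limsup t_k$. In the second, $t_{k+1}/\mu_{k+1}\le\frac12t_k/\mu_k+O(1)$. □

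The next lemma adapts an estimate of Sabach and Shtern [15] to an inexact shift.

**Lemma 2.8.** *Let $a,w\in\mathscr H$, $c\in M$ and $m\ge1$. Put $h_0=h_1=a$ and*
$$h_{j+1}=\frac{2a+j(Th_j+w)}{j+2},\quad j\ge1.$$
*Then $\|h_j-c\|\le\|a-c\|+m\|w-v\|$ for $j\le m$, and*
$$\|Ah_m-v\|\le\frac{8\|a-c\|}{m}+5\|w-v\|.$$

*Proof.* Put $U=T+w$ and $\varepsilon=\|w-v\|$. Since $\|Uh-c\|\le\|h-c\|+\varepsilon$, induction gives $\|h_j-c\|\le\|a-c\|+(j-1)\varepsilon$ for $j\ge1$. Hence $\|Uh_j-a\|\le B:=2\|a-c\|+m\varepsilon$ for $j\le m$. For $j\ge1$,
$$(j+1)(j+2)(h_{j+1}-h_j)=j(j+1)(Uh_j-Uh_{j-1})+2(Uh_{j-1}-a).$$
It follows that $(m+1)(m+2)\|h_{m+1}-h_m\|\le2mB$. Also $\|h_{m+1}-Uh_m\|\le2B/(m+2)$. Therefore $\|Ah_m-v\|\le\|h_m-Uh_m\|+\varepsilon\le4B/m+\varepsilon$. □

We write $t_+=\max\{t,0\}$, and $\to$ means convergence in norm.

## 3. Main results

Multiplying $G$ by a positive number changes neither $v$ nor $M$. We may therefore assume that either $G=I$, with $\gamma=1$, or $2L_G^2\le\gamma$. Put $\kappa=0$ in the first case and $\kappa=2L_G/\gamma$ in the second, and let
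$$K=(2+\kappa)/\gamma\ge2.$$
For $x\in\mathscr H$, define an auxiliary orbit $\{y_j\}$ and estimates $W_jx$ of $v$ by $y_0=x$ and
$$W_{j+1}x=(I+jG)^{-1}(x-Ty_j),\qquad y_{j+1}=x-(j+1)G(W_{j+1}x),\quad j\ge0. \tag{3.1}$$
Computing $W_jx$ takes $j$ evaluations of $T$. For $G=I$ we have $K=2$, and (3.1) reduces to
$$y_j=T^jx,\qquad W_jx=(x-T^jx)/j.$$

**Algorithm 3.1.** (Hybrid Steepest Descent with Drift Correction)

**Step 1:** Take $x_1\in\mathscr H$ and positive numbers $\{\ell_k\}_{k\ge0}$ with $\ell_k\le\ell_{k+1}\le\frac32\ell_k$. Set $k:=0$ and $r:=1$.

**Step 2:** Put $N=2^k$ and calculate $w_k=W_Nx_N$.

**Step 3:** For $n=N,\dots,2N-1$, put $\lambda_n=\ell_k/N$ and
$$x_{n+1}=T(x_n-\lambda_nFx_n)+w_k. \tag{3.2}$$
If (3.2) gives a point with $\|x_{n+1}-x_1\|>r$, make a *reset*: define $x_{n+1},\dots,x_{2N}$ to be $x_1$ instead, and set $r:=r+1$.

**Step 4:** Set $k:=k+1$ and go to Step 2.

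The resets are the expanding truncations used in stochastic approximation [16]. The point $x_n$ costs at most $3n$ evaluations of $T$ and $n$ evaluations of $F$. We call the indices $N\le n<2N$ *round $k$*, always with $N=2^k$. Note that
$$\tfrac12\lambda_N\le\lambda_{2N}\le\tfrac34\lambda_N,\qquad \ell_k\le n\lambda_n<2\ell_k\quad\text{in round }k. \tag{3.3}$$

We first estimate the error of $W_j$. For $G=I$, the last two assertions below are those of [6] and [8].

**Lemma 3.2.** *Let $x,z\in\mathscr H$ and $h=Az-v$. Then, for $j\ge1$,*
$$\|W_jx-v\|\le\frac{K\|x-z\|}{j}+\frac{\|h\|+\sqrt{\langle Gv,h\rangle}}{\gamma}. \tag{3.4}$$
*In particular, $W_jx\to v$, and*
$$\|W_jx-v\|\le K\|x-c\|/j,\quad\forall c\in M. \tag{3.5}$$

*Proof.* Let $b,w\in\mathscr H$, $e=w-v$ and $\Delta=Gw-Gv$. We claim that, for $j\ge0$,
$$\|b-(j+1)\Delta\|\le\max\{(1+\kappa)\|b\|,\ \|b-e-j\Delta\|\}. \tag{3.6}$$
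This is clear if $G=I$ or if $(j+1)\|\Delta\|\le\kappa\|b\|$. In the remaining case, $2L_G^2\le\gamma$ gives $\|e-\Delta\|\le\|e\|$ and
$$\langle\Delta,e-\Delta\rangle\ge\frac\gamma2\|e\|^2\ge\frac1\kappa\|\Delta\|\|e-\Delta\|.$$
Hence $\langle(j+1)\Delta-b,\,e-\Delta\rangle\ge0$. The sum of these two vectors is $e+j\Delta-b$, so (3.6) follows.

Now put $b=x-z$, $u=Gv$, $e_j=W_jx-v$, $\Delta_j=G(W_jx)-u$ and $g_j=Ay_j-v$. Let $\xi_j=y_j-z+ju$. By (3.1), $\xi_0=b$ and
$$\xi_{j+1}=b-(j+1)\Delta_{j+1},\qquad \xi_j-g_j=b-e_{j+1}-j\Delta_{j+1}.$$
By (2.3), $\langle g_j,u\rangle\ge0$ and $\sigma=\sqrt{\langle u,h\rangle}$ is well defined. Applying (2.1) to $y_j$ and $z$, we get
$$\begin{aligned}\|\xi_j-g_j+h\|^2&=\|\xi_j\|^2-2\langle g_j-h,y_j-z\rangle+\|g_j-h\|^2-2j\langle g_j-h,u\rangle\\&\le\|\xi_j\|^2+2j\sigma^2.\end{aligned}$$

Let $B_j=(1+\kappa)\|b\|+j(\|h\|+\sigma)$, and suppose that $\|\xi_j\|\le B_j$, as is true for $j=0$. Since $B_j\ge j\sigma$, we have $B_j^2+2j\sigma^2\le(B_j+\sigma)^2$. Thus $\|\xi_j-g_j\|\le B_{j+1}$, and (3.6) gives $\|\xi_{j+1}\|\le B_{j+1}$. By induction,
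$$j\gamma\|e_j\|\le j\|\Delta_j\|\le\|b\|+B_j,$$
which is (3.4). As $v\in D$, we can choose $z$ with $\|h\|$ arbitrarily small, and $h=0$ for $z\in M$. □

**Theorem 3.3.** *Let $T:\mathscr H\to\mathscr H$ be nonexpansive, and let $F$ be boundedly Lipschitz continuous and $\eta$-strongly monotone. Suppose that*
$$32K^2/\eta<\lim_{k\to\infty}\ell_k\le\infty, \tag{3.7}$$
*which holds for every such $F$ if $\ell_k\to\infty$. Then Algorithm 3.1 has the following properties.*

(i) *$w_k\to v$.*

(ii) *If $M\ne\emptyset$, then $\{x_n\}$ converges strongly to the unique solution $x^*$ of $\mathrm{VI}(M,F)$.*

(iii) *If $M=\emptyset$, then $\{x_n\}$ is unbounded.*

*Proof.* There is at most one reset in each round, so $\|x_N-x_1\|\le k+1=o(N)$. Hence (3.4) gives (i). From now on, $k$ is so large that $\eta\ell_k\ge32K^2\ge128$.

First, we show that there are only finitely many resets if $M\ne\emptyset$. Fix $c\in M$ and $\varrho>\max\{\|x_1-c\|,4\|Fc\|/\eta\}$. Let $\mathcal B$ be the closed ball with center $c$ and radius $\varrho$. For large $k$, (2.2) holds on $\mathcal B$ with $\lambda=\lambda_N$. If $x_N\in\mathcal B$, then (3.5) gives $\|w_k-v\|\le K\varrho/N\le\eta\lambda_N\varrho/4$. If also $x_n\in\mathcal B$, with $n$ in round $k$, then $c=Tc+v$ shows that the point (3.2) satisfies
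$$\|x_{n+1}-c\|\le(1-\eta\lambda_N/2)\varrho+\lambda_N\|Fc\|+\eta\lambda_N\varrho/4\le\varrho.$$
If there were infinitely many resets, some large round would start at $x_1\in\mathcal B$ with $r\ge2\varrho$. All later points would lie in $\mathcal B$, and no further reset could occur. This is a contradiction.

Next, assume only that there are finitely many resets. Then $\{x_n\}$ is bounded and $B=\sup_n\|Fx_n\|<\infty$. For large $n$, (3.2) holds, and so does (2.2) with $\lambda=\lambda_n$ on a ball containing all the iterates. Put $d_n=\|x_{n+1}-x_n\|$. For $N<n<2N$ we have $d_n\le(1-\eta\lambda_N/2)d_{n-1}$, while
$$d_{2N}\le(1-\eta\lambda_N/2)d_{2N-1}+(\lambda_N-\lambda_{2N})B+\|w_{k+1}-w_k\|.$$
Since $(1-\eta\lambda_N/2)^N\le\exp(-\eta\ell_k/2)\le\frac14$, it follows that
$$d_{2N}\le\tfrac14d_N+\lambda_NB+\|w_{k+1}-w_k\|. \tag{3.8}$$
Moreover, in round $k$,
$$\|Ax_n-v\|\le d_n+\|x_{n+1}-Tx_n-v\|\le d_N+\lambda_NB+\|w_k-v\|. \tag{3.9}$$
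By (i) and Lemma 2.7, $Ax_n\to v$. Lemma 2.2, applied to $T+v$, shows that every weak cluster point of $\{x_n\}$ lies in $M$. In particular, $M\ne\emptyset$.

This proves (iii). Indeed, if $\{x_n\}$ is bounded, then so are the right-hand sides of (3.2), and there can be only finitely many resets.

Finally, we prove (ii). Let $c\in M$, $a_n=\|x_n-c\|^2$ and $\varepsilon_k=\|w_k-v\|$. For $n$ in a large round $k$, we have $a_{n+1}\le(p_n+\varepsilon_k)^2$, where $p_n=\|x_n-\lambda_nFx_n-c\|$. Strong monotonicity gives
$$p_n^2\le(1-2\eta\lambda_n)a_n-2\lambda_n\langle Fc,x_n-c\rangle+\lambda_n^2B^2.$$
Since $p_n\le\sqrt{a_n}+\lambda_nB$,
$$2p_n\varepsilon_k\le\eta\lambda_na_n+\frac{\varepsilon_k^2}{\eta\lambda_n}+2\lambda_nB\varepsilon_k.$$
By (3.5), $\varepsilon_k\le K\sqrt{a_N}/N$. Thus $\varepsilon_k=O(\lambda_n)$ and $\varepsilon_k^2/(\eta\lambda_n)\le a_N/(32N)$. Altogether,
$$a_{n+1}\le(1-\eta\lambda_n)a_n+\frac{a_N}{32N}-2\lambda_n\langle Fc,x_n-c\rangle+C\lambda_n^2. \tag{3.10}$$
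This holds from an index independent of $c$, and one constant $C$ serves for all $c$ in a given bounded subset of $M$.

Take $c=x^*$, which exists by Lemma 2.3, and put
$$\beta_k=\max_{N\le n<2N}\langle Fx^*,x^*-x_n\rangle_+.$$
Then $\beta_k\to0$, because $\{x_n\}$ is bounded and its weak cluster points lie in $M$. Iterating (3.10) through the round yields
$$a_n\le\Big((1-\eta\lambda_N)^{n-N}+\frac1{32}\Big)a_N+\frac{2\beta_k+C\lambda_N}{\eta},\quad N\le n\le2N. \tag{3.11}$$
For $n=2N$ the coefficient of $a_N$ is at most $\frac14$. Lemma 2.7 gives $a_{2^k}\to0$, and then (3.11) gives $a_n\to0$. □

We turn to the rate of convergence. Part (ii) below uses the one-sided criterion of [4]. For rates under Hölder error bounds in the consistent case, see [17].

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, let $M\ne\emptyset$.*

(i) *$\|x_n-Tx_n-v\|=O(\lambda_n)$.*

(ii) *The averages $z_n=\sum_{j=1}^nj^3\lambda_j^2x_j\big/\sum_{j=1}^nj^3\lambda_j^2$ converge strongly to $x^*$. For each bounded set $E\subset M$ there is a constant $C_E$ such that*
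$$\langle Fc,z_n-c\rangle\le C_E\lambda_n,\quad\forall c\in E,\ n\ge1.$$

(iii) *Let $0<\theta\le1$. If $\operatorname{dist}(x,M)=O(\|x-Tx-v\|^\theta)$ uniformly on each bounded set, then $\|x_n-x^*\|=O(\lambda_n^{\theta/2})$.*

*Here $\lambda_n\le2\ell_{\lfloor\log_2n\rfloor}/n$. In particular, $\lambda_n=O(1/n)$ for a constant sequence $\{\ell_k\}$ satisfying (3.7).*

*Proof.* (i) We have $\|w_k-v\|=O(\lambda_N)$. By (3.3), (3.8) and Lemma 2.7, $d_N=O(\lambda_N)$. Now use (3.9).

(ii) The weights have infinite sum, so $z_n\to x^*$. Put $\omega_j=j^3\lambda_j$ and fix a large power of two $n_0\ge64$. Multiply (3.10) at the index $j$ by $\omega_j$, and sum over $n_0\le j\le n$.

We check that each $a_j$ with $n_0<j\le n$ has at least as large a coefficient on the left as on the right. If $j$ is not a power of two, then
$$\omega_{j-1}=(1-1/j)^3\omega_j\ge(1-\eta\lambda_j)\omega_j.$$
If $j=N$, then $\omega_i\le8\omega_N$ throughout round $k$, so the coefficient on the right is at most $\frac54\omega_N$. By (3.3), the coefficient on the left is
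$$\omega_{N-1}\ge\tfrac43(1-1/N)^3\omega_N\ge\tfrac54\omega_N.$$

We may therefore discard all these terms, as well as $\omega_na_{n+1}$ on the left. Including the finitely many initial indices, we obtain, uniformly in $c\in E$,
$$2\sum_{j=1}^nj^3\lambda_j^2\langle Fc,x_j-c\rangle\le C'+C\sum_{j=1}^n(j\lambda_j)^3\le C''n^4\lambda_n^3.$$
The last step uses $\ell_0\le j\lambda_j\le2n\lambda_n$ for $j\le n$. Since $\sum_{j=1}^nj^3\lambda_j^2\ge n^4\lambda_n^2/4$, (ii) follows.

(iii) Since $x^*$ solves $\mathrm{VI}(M,F)$, we have $\langle Fx^*,x^*-x_n\rangle\le\|Fx^*\|\operatorname{dist}(x_n,M)$. Hence $\beta_k=O(\lambda_N^\theta)$ by (i). Apply Lemma 2.7 to (3.11). □

For the residual, a final smoothing step removes the factor $\ell_k$, even if $\eta$ is unknown.

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, let $\hat x_k$ be the point $h_N$ of Lemma 2.8 with $a=x_N$ and $w=w_k$. It costs at most $4N$ evaluations of $T$ in total, and*
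$$\hat x_k\to x^*,\qquad\|\hat x_k-T\hat x_k-v\|=o(1/N).$$

*Proof.* Lemma 2.8 and (3.5) give $\|\hat x_k-x^*\|\le(1+K)\|x_N-x^*\|$ and $\|A\hat x_k-v\|\le(8+5K)\|x_N-x^*\|/N$. □

Now let $A_1,A_2$ be maximally monotone operators on $\mathscr H$ with resolvents $J_1,J_2$. Take $G=I$ and the Douglas–Rachford operator $T=I-J_1+J_2(2J_1-I)$, which is nonexpansive. A *normal solution* [5, 11] is a point $z$ with
$$v\in A_1z+A_2(z-v).$$
If $A_1+A_2$ has zeros, then $v=0$ and these zeros are the normal solutions.

**Corollary 3.6.** *In this setting, let $F$ and $\{\ell_k\}$ be as in Theorem 3.3. A normal solution exists if and only if $\{x_n\}$ is bounded. In that case $\{J_1x_n\}$ converges strongly to a normal solution.*

*Proof.* Let $z=J_1x$, that is, $x-z\in A_1z$. Then $x\in M$ means $J_2(2z-x)=z-v$, or equivalently $v-(x-z)\in A_2(z-v)$. Hence the set of normal solutions is $J_1(M)$. Apply Theorem 3.3 and the continuity of $J_1$. □

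The Douglas–Rachford iteration itself lacks this property. If $A_1=0$ and $A_2\equiv b\ne0$, every point is a normal solution, but $J_1T^nx=x-nb$.

**Remark 3.7.** Two examples on $\mathbb R$, with $G=I$, explain the design of Algorithm 3.1.

(a) For steps of order $1/n$, the orbit cannot always start from $x_1$. Let $Tx=x_+$, $Fx=x-1$, $x_1=-1$ and $\ell_k=\ell>1$. If $w_k$ were $W_Nx_1=-1/N$, every update (3.2) with $\lambda_n<1$ would be a contraction with fixed point $1-1/\ell$, whereas $x^*=1$.

(b) Unbounded evaluation points cannot be avoided. Suppose that a deterministic method, applied to $Tx=x-1$, keeps its evaluation points and outputs in $[-S,S]$. It then behaves identically on $x\mapsto\max\{x-1,-S-1\}$, and misses the only fixed point $-S-1$.

Our last theorem gives a sharp quantitative form of (b), and shows what is lost by keeping the output bounded. Let $G=I$. For $R,\nu>0$, let $\mathcal T(R,\nu)$ be the class of nonexpansive mappings on $\mathscr H$ for which $\|v\|\le\nu$ and $M$ contains a point of norm at most $R$.

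An *$(n,S,s)$-method* is any deterministic procedure that evaluates $T$ at no more than $n$ adaptively chosen points of norm at most $S$, and returns a point $x$ of norm at most $s$. It may depend on $R$ and $\nu$, and no span condition is imposed. Define
$$\mathcal E_1=\inf\sup_{T\in\mathcal T(R,\nu)}\|x-Tx-v\|,\qquad\mathcal E_2=\inf\sup_{T\in\mathcal T(R,\nu)}\big(\|x-Tx\|^2-\|v\|^2\big),$$
where the infima are over all $(n,S,s)$-methods.

**Theorem 3.8.** *Let $\mathscr H$ be infinite-dimensional, $n\ge1$, $12R\le s\le S<\infty$ and $\nu\le S$. Put*
$$P=\min\{n,S/\nu\},\qquad Q=\min\{n,s/\nu\}.$$
*Then*
$$\frac{R}{16P}\le\mathcal E_1\le\frac{68R}{P},\qquad\frac{R^2}{64PQ}\le\mathcal E_2\le\frac{6000R^2}{PQ}.$$
*One method attains both upper bounds.*

*Proof.* First, we prove the upper bounds. Let $m=\lceil P/2\rceil$ and $t=Q/2\le m$. Calculate $w=W_m0$, and return the point $x=h_m$ of Lemma 2.8 with $a=-tw$. This takes $2m-1\le n$ evaluations.

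Let $c\in M$ with $\|c\|\le R$. By (2.4), $T^jc=c-jv$, so $\|T^j0\|\le2R+j\nu\le S$ for $j\le m-1$. By (3.5), $\|w-v\|\le2R/m$. Hence $c'=c-tv\in M$ satisfies $\|a-c'\|\le3R$. Lemma 2.8 gives, for $j\le m$,
$$\|h_j-c'\|\le5R,\qquad\|h_j\|\le6R+t\nu\le s.$$
So the method is admissible. The same lemma shows that $g=Ax-v$ satisfies $\|g\|\le34R/m\le68R/P$.

By (2.1), $\langle g,x-c\rangle\ge0$. Therefore $t\langle g,v\rangle\le\langle g,x-c'\rangle\le5R\|g\|$. As $Q\le P$,
$$\|Ax\|^2-\|v\|^2=\|g\|^2+2\langle g,v\rangle\le\frac{68^2R^2}{P^2}+\frac{1360R^2}{PQ}\le\frac{6000R^2}{PQ}.$$

For the lower bounds, fix a method and write $\mathscr H=\mathbb R\oplus\mathscr H_0$, with points $(p,z)$.

*Case 1: $P=n$.* We couple the scalar coordinate to a shift operator, which is hidden by the resisting oracle technique of [18]. Let $\{e_i\}_{i\ge1}$ be an orthonormal sequence in $\mathscr H_0$, to be chosen below. Put $\rho=1-\frac1{4n}$, $b=R\sqrt{1-\rho^2}$ and
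$$Uz=be_1+\rho\sum_{i\ge1}\langle z,e_i\rangle e_{i+1}.$$
Then $U$ is a $\rho$-contraction. Its fixed point $z^*=b\sum_i\rho^{i-1}e_i$ has norm $R$. Let $\Pi$ be the projection onto the closed span of $\{e_i\mid i>n\}$, so that $\|\Pi z^*\|=\rho^nR\ge3R/4$. With $\alpha=R^2/(64ns^2)\le1$, define
$$\chi(z)=\frac{\|\Pi(z-z^*)\|}{\|\Pi z^*\|},\qquad\psi(p,z)=\alpha\big(p+2s\chi(z)\big)_+,$$
$$T(p,z)=\big(p-\nu-\psi(p,z),\,Uz\big).$$

We check that $T$ is nonexpansive. Let $\delta$ denote the difference between values at two points. Then $\delta\psi\,(\delta p+2s\,\delta\chi)\ge(\delta\psi)^2/\alpha$ and $|\delta\chi|\le2\|\delta z\|/R$. Hence
$$\begin{aligned}(\delta p-\delta\psi)^2&\le(\delta p)^2-(\delta\psi)^2/\alpha+4s|\delta\psi||\delta\chi|\\&\le(\delta p)^2+4\alpha s^2(\delta\chi)^2\le(\delta p)^2+\|\delta z\|^2/(4n).\end{aligned}$$
Since $\rho^2+\frac1{4n}\le1$, the claim follows. The residual $A(p,z)=(\nu+\psi(p,z),z-Uz)$ has norm at least $\nu$, with equality at $(0,z^*)$. Thus $v=(\nu,0)$ and $T\in\mathcal T(R,\nu)$.

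We may assume that the method makes exactly $n$ evaluations. When it asks for the value at its $j$-th point $(p_j,z_j)$, choose a unit vector $e_j\in\mathscr H_0$ orthogonal to $z_1,\dots,z_j,e_1,\dots,e_{j-1}$, and answer
$$\Big(p_j-\nu-\alpha(p_j+2s)_+,\ be_1+\rho\sum_{i<j}\langle z_j,e_i\rangle e_{i+1}\Big).$$
After the method returns $x=(p,z)$, complete the orthonormal sequence by vectors orthogonal to $z_1,\dots,z_n,z$. Then $\chi=1$ at all these points, and every answer is the true value of $T$.

Since $p\ge-s$, we have $\psi(p,z)\ge\alpha s$. Also
$$\|Ax-v\|\ge\|z-Uz\|\ge(1-\rho)\|z-z^*\|\ge\frac{3R}{16n}.$$
Consequently,
$$\|Ax\|^2-\|v\|^2\ge2\nu\alpha s+\Big(\frac{3R}{16n}\Big)^2\ge\frac{R^2}{32n}\Big(\frac\nu s+\frac1n\Big)\ge\frac{R^2}{32PQ}.$$

*Case 2: $P=S/\nu<n$.* Here $Q=s/\nu$. Put $\sigma=R/(8S)$, $\psi_0=\nu\sigma R/(16s)$ and
$$\psi(p)=\psi_0\min\{1,(2+p/s)_+\},\qquad T_0(p,z)=(p-\nu-\psi(p),z).$$
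The function $\psi$ is nondecreasing and $1$-Lipschitz, so $T_0$ is nonexpansive. We answer the method with values of $T_0$.

These answers are always consistent with the class. Indeed, let $X$ be any finite set of points of norm at most $S$. Let $e=(1,0)$, choose a unit vector $f$ orthogonal to $e$ and $X$, and put
$$c=Rf,\qquad u=\nu(1-\sigma^2)e+\nu\sigma\sqrt{1-\sigma^2}\,f.$$
Then $\|u\|\le\nu$, $\langle\nu e-u,u\rangle=0$ and $\|\nu e-u\|=\nu\sigma$. For $y=(p,z)\in X$, set
$$g=y-T_0y-u=(\nu e-u)+\psi(p)e.$$
We have $\langle g,u\rangle\ge0$. Since $p\ge-S$ and $p\psi(p)\ge-2s\psi_0$,
$$\langle g,y-c\rangle=(\nu\sigma^2+\psi(p))p+\nu\sigma R\sqrt{1-\sigma^2}\ge\nu\sigma R\Big(-\frac18-\frac18+\frac12\Big)=\frac{\nu\sigma R}{4}.$$
On the other hand, $\|g\|^2\le4\nu^2\sigma^2\le\nu\sigma R/2$, because $\nu\le S$. Hence $\|g\|^2\le2\langle g,y-(c-tu)\rangle$ for all $t\ge0$.

By (2.1), the mapping that equals $T_0$ on $X$ and sends $c-tu$ to $c-(t+1)u$ for $t\ge0$ is well defined and nonexpansive. Let $T$ be an extension given by Lemma 2.4. Since $T^jc=c-ju$, Lemma 3.2 shows that its minimal displacement vector is $v=u$. Thus $c\in M$ and $T\in\mathcal T(R,\nu)$.

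Now let $X$ consist of the evaluation points and the output $x=(p,z)$. The method returns $x$ on this $T$ as well, and $\psi(p)=\psi_0$ because $p\ge-s$. Therefore
$$\|Ax-v\|\ge\nu\sigma\sqrt{1-\sigma^2}\ge\frac{R}{16P},\qquad\|Ax\|^2-\|v\|^2\ge2\nu\psi_0=\frac{R^2}{64PQ}.$$
This completes the proof. □

**Remark 3.9.** Fix $R$ and $\nu$, and let $n$ be large. By Theorem 3.8, the worst-case residual error has order $R/n$ only if $S$ has order at least $n\nu$. For such $S$, the least squares error $\mathcal E_2$ has order
$$\frac{R^2}{n^2}+\frac{\nu R^2}{ns}.$$
The first term is the order known for consistent problems [15]. The second is the cost of inconsistency: with a fixed output radius $s$ it dominates, and no deterministic method can avoid it.

## References

[1] F. Deutsch, I. Yamada, Minimizing certain convex functions over the intersection of the fixed point sets of nonexpansive mappings, Numer. Funct. Anal. Optim. 19 (1998), 33-56.

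[2] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, pp. 473-504, 2001.

[3] S. He, H.K. Xu, Variational inequalities governed by boundedly Lipschitzian and strongly monotone operators, Fixed Point Theory 10 (2009), 245-258.

[4] S. He, L. Liu, X. Qin, A self-adaptive hybrid steepest descent algorithm for solving a class of variational inequalities, J. Nonlinear Funct. Anal. 2018 (2018), Article ID 49.

[5] H.H. Bauschke, W.L. Hare, W.M. Moursi, Generalized solutions for the sum of two maximally monotone operators, SIAM J. Control Optim. 52 (2014), 1034-1047.

[6] A. Pazy, Asymptotic behavior of contractions in Hilbert space, Israel J. Math. 9 (1971), 235-240.

[7] D. Applegate, M. Díaz, H. Lu, M. Lubin, Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming, SIAM J. Optim. 34 (2024), 459-484.

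[8] J. Park, E.K. Ryu, Accelerated infeasibility detection of constrained optimization and fixed-point iterations, Proceedings of the 40th International Conference on Machine Learning, 2023.

[9] H.H. Bauschke, W.M. Moursi, The Douglas–Rachford algorithm for two (not necessarily intersecting) affine subspaces, SIAM J. Optim. 26 (2016), 968-985.

[10] W.M. Moursi, The forward–backward algorithm and the normal problem, J. Optim. Theory Appl. 176 (2018), 605-624.

[11] H.H. Bauschke, W.M. Moursi, On the Douglas–Rachford algorithm, Math. Program. 164 (2017), 263-284.

[12] H.H. Bauschke, W.M. Moursi, On the Douglas–Rachford algorithm for solving possibly inconsistent optimization problems, Math. Oper. Res. 49 (2024), 58-77.

[13] H. Hirai, Generalized gradient flows in Hadamard manifolds and convex optimization on entanglement polytopes, preprint, 2025.

[14] K. Goebel, W.A. Kirk, Topics in Metric Fixed Point Theory, Cambridge University Press, Cambridge, 1990.

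[15] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017), 640-660.

[16] H.F. Chen, Stochastic Approximation and Its Applications, Kluwer, Dordrecht, 2002.

[17] P. Barros, V. Guigues, R. Behling, L.R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[18] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.
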